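# A Simpler Proof of the Privacy Limits of Gossip Protocols in General Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Huang and Dai bounded the differential privacy and the prediction uncertainty of push gossip protocols on a connected network, against an attacker that detects each transmission independently with probability $\alpha$. We derive their full theorem, for both the synchronous and the asynchronous setting, by summing each of the two privacy definitions once over the guesses of a single attack. For prediction uncertainty, the argument needs no distance estimates. It gives $c\le(1-\alpha)/\alpha$, which implies their decay centrality bound. A separate example on complete networks shows that, in the asynchronous setting, no smaller bound depending on $\alpha$ alone is possible.

*Index Terms*—gossip protocol, differential privacy, prediction uncertainty, source anonymity

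## I. INTRODUCTION

A person who spreads a sensitive message may want it to reach everyone without being named as its author. Gossip protocols seem to offer this, since most nodes hear the message from a relay. Differential privacy [1] makes it possible to measure how much protection they really give.

Bellet, Guerraoui and Hendrikx [2] introduced this measure for gossip, together with prediction uncertainty, on complete networks with curious nodes. Huang and Dai [3] treated arbitrary connected networks watched by an eavesdropper. Their main theorem limits the privacy of every push protocol in terms of the size, the diameter and the decay centrality of the network. The extended version by Jin, Huang and Dai [4, Theorem 1] states the same bounds. Later lower bounds for general networks [5] concern curious nodes, a different observation model. The proof in [3] is the simplest earlier proof of the theorem that we know of, and it is our point of comparison. We have not examined the appendices of [4].

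Our ingredients are known. The attack accuses the first node seen to transmit. This is the first-spy estimator, whose success probability is bounded below in [6, Theorem 2]. It also underlies the lower bounds in [2], [3] and [5]. The observation that a distant node is unlikely to be seen first is from [3]. Summing a privacy inequality over disjoint events is the standard packing argument (see, e.g., [7]). That prediction uncertainty limits the success probability of every attack is noted in [2].

The proof in [3] is already elementary, and our aim is to remove the steps it does not need. The contributions are as follows.

1) The prediction uncertainty bound is proved without estimating the likelihood of each alternative source. We only compare how often the attack is right with how often it is wrong. The resulting bound is at least as strong on every network, and it is smaller by a factor of $n-1$ on the complete network with $n$ nodes.

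2) The three lower bounds on $\delta$, which have separate arguments in [3], are read off from one inequality. The two time models differ only in the value of one parameter.

3) Independently of the proof, we show that the bound $(1-\alpha)/\alpha$ is asymptotically attained on complete networks in the asynchronous setting.

Sections II and III give the definitions and the model. Section IV-A contains the theorem and its whole proof, which relies on no cited result. Section IV-B gives the example, and Section V concludes.

## II. PROBLEM FORMULATION

Let $G=(V,E)$ be a connected network with $n\ge2$ nodes, shortest-path distance $d(i,j)$, and diameter $D_G=\max_{i,j}d(i,j)$. A source $s\in V$ spreads a message, and an attacker obtains a partial record of the transmissions. For a set $S$ of records, $p_i(S)$ denotes the probability that the record lies in $S$ when $s=i$.

**Definition 1** ([2], [3])**:** Let $\epsilon,\delta\ge0$. A protocol is *$(\epsilon,\delta)$-differentially private* in $G$ if, for all $S$ and all $i,j\in V$,
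$$p_i(S)-\delta\le e^\epsilon p_j(S). \tag{1}$$

## III. SYSTEM MODEL

The model is that of [3].

### A. Gossip Protocol

Initially only the source is informed. In a *gossip action*, an informed node sends the message to a uniformly chosen neighbor. Nodes become informed in no other way, and the protocol runs until all of them are informed. In particular, there is a first action, and the source performs it. The rule that decides which informed nodes stay active afterwards is arbitrary.

### B. Time Model

In the *synchronous* setting, active nodes act in rounds $0,1,2,\dots$, and the informed set is updated after each round. Thus the source, and no other node, acts in round $0$. In the *asynchronous* setting, active nodes act at the ticks of independent rate-one Poisson clocks, so actions occur one at a time.

### C. Observation Model

Each action is detected with probability $\alpha\in(0,1]$, independently of the other detections and of the spreading process. The record lists the senders of the detected actions in order of occurrence. Its entries carry round numbers in the synchronous setting, and no time stamps in the asynchronous setting. The record may be empty.

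### D. Prediction Uncertainty

Write $\Pr$ for probability when the source $s$ is uniform on $V$.

**Definition 2** ([2], [3])**:** Let $c\ge0$. A protocol has *$c$-prediction uncertainty* in $G$ if $\Pr(s\ne i\mid S)/\Pr(s=i\mid S)\ge c$ whenever $p_i(S)>0$. Equivalently, for all $S$ and all $i\in V$,
$$c\,\Pr(S,\ s=i)\le\Pr(S,\ s\ne i). \tag{2}$$

The value $c=0$ means that nothing is guaranteed.

## IV. MAIN RESULTS

The following quantity is needed only to state the bound of [3].

**Definition 3:** For $0\le\beta<1$, the *decay centrality* of node $i$ is $C_\beta(i)=\sum_{j\ne i}\beta^{d(i,j)}$.

### A. Privacy Limits in General Networks

The next statement is Theorem 1 of [3] and [4], strengthened by the middle term of (4).

**Theorem 1:** In the model of Section III, suppose that a gossip protocol is $(\epsilon,\delta)$-differentially private and has $c$-prediction uncertainty in $G$. In the synchronous setting, $\delta\ge\alpha$ and $c=0$. In the asynchronous setting,
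$$\delta\ge\max\Big\{\alpha-e^\epsilon(1-\alpha)^{D_G},\ \ \alpha-e^\epsilon\,\frac{1-\alpha}{n-1}\Big\} \tag{3}$$
and
$$c\le\frac{1-\alpha}{\alpha}\le\min_{i\in V}\frac{C_{1-\alpha}(i)}{\alpha}. \tag{4}$$

**Proof:** The attacker accuses the first node in its record, if there is one. In the synchronous setting, it does so only if that entry is from round $0$. Let $A_i$ be the event that $i$ is accused. These events are disjoint. Put $\beta=0$ in the synchronous setting and $\beta=1-\alpha$ in the asynchronous setting. Whichever node is the source:

(a) *The source is accused with probability at least $\alpha$.* This happens whenever the first action is detected.

(b) *For each integer $r\ge1$, the probability of accusing some node at distance at least $r$ from the source is at most $\beta^r$.* Such a node is uninformed until at least $r$ actions have occurred. Accusing it is therefore impossible in the synchronous setting, and in the asynchronous setting requires that the first $r$ actions all be missed.

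Fix $j\in V$, and sum (1) with $S=A_i$ over the $m$ nodes $i$ with $d(i,j)\ge r$. By (a) and (b),
$$m(\alpha-\delta)\ \le\ e^\epsilon\sum_{i:\,d(i,j)\ge r}p_j(A_i)\ \le\ e^\epsilon\beta^r. \tag{5}$$
Next, sum (2) with $S=A_i$ over all $i\in V$. By (a), and (b) with $r=1$,
$$c\,\alpha\ \le\ c\Pr(\text{the source is accused})\ \le\ \Pr(\text{another node is accused})\ \le\ \beta. \tag{6}$$

In (5), taking $r=1$ gives $m=n-1$, and taking $r=D_G$ with $j$ an endpoint of a diameter gives $m\ge1$. This proves (3) when $\beta=1-\alpha$, and $\delta\ge\alpha$ when $\beta=0$. Inequality (6) gives $c\le\beta/\alpha$ in both settings. Finally, $C_{1-\alpha}(i)\ge1-\alpha$ because every node has a neighbor. $\blacksquare$

**Remark 1:** The main saving is in (6). The proof in [3] fixes one accused node $i$, applies Bayes' formula, bounds the likelihood of every other source $j$ by $(1-\alpha)^{d(i,j)}$, and adds these bounds. This is how decay centrality arises. Summing over the accused node leaves only the total probability of a false accusation, which is at most $1-\alpha$ by (a) alone. Hence $c\le(1-\alpha)/\alpha$ needs neither distances nor independence of the detections. It holds whenever the first action is detected with probability at least $\alpha$ for every source.

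**Remark 2:** For $\delta$, the proof in [3] uses an auxiliary lemma and three arguments: one for the synchronous setting, one for two distant nodes, and a pigeonhole argument that selects a rarely observed node. The single sum (5) replaces them. Its case $r=D_G$ is in substance the distance argument of [3], and we claim no new idea for that term. The sum also retains the factor $m$, so it gives $\delta\ge\alpha-e^\epsilon\beta^r/m$ for every $j$ and $r$ with $m\ge1$.

### B. Tightness of the Prediction Uncertainty Bound

This subsection is not needed for Theorem 1. It shows that (6) loses almost nothing on large complete networks.

In *private gossip* ([2], [4, Algorithm 1]), one node is active at a time, and each action passes that role to the recipient. The message thus follows a simple random walk until every node has been visited. The proof below uses the idea of reaching a node before the first detection, which is from [4, Section III-B]. We apply it to the walk stopped once all nodes are informed.

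**Theorem 2:** In the asynchronous setting, private gossip on the complete network with $n\ge3$ nodes has $c_n$-prediction uncertainty, where
$$c_n=\frac{(1-\alpha)(n-2)}{\alpha(n-3)+2}. \tag{7}$$

**Proof:** An execution is a walk, stopped when it has visited all nodes, with each step marked as detected or missed. Fix $i$, and consider an execution that starts at $i$. Its last node $z\ne i$ is visited only at the end.

For $k\ge1$, there are $(n-2)(n-3)^{k-1}$ walks $(y_1,\dots,y_k)$ in $V\setminus\{i,z\}$, with the convention $0^0=1$. Choose one, prepend the steps $y_1\to\dots\to y_k\to i$, and mark these $k$ steps as missed. Since $z$ is still visited only at the end, the result is an execution with source $y_1\ne i$. It has the same record, and its probability given its source is $\big(\frac{1-\alpha}{n-1}\big)^k$ times that of the original.

Cutting at the first visit to $i$ recovers both the prefix and the original execution, so no execution is produced twice. Therefore, for every $S$,
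$$\sum_{j\ne i}p_j(S)\ \ge\ p_i(S)\sum_{k\ge1}(n-2)(n-3)^{k-1}\Big(\frac{1-\alpha}{n-1}\Big)^k=c_n\,p_i(S).$$
Dividing by $n$ gives (2). $\blacksquare$

**Remark 3:** For fixed $\alpha$, we have $c_n\to(1-\alpha)/\alpha$ as $n\to\infty$. The middle term of (4) therefore cannot be replaced by a smaller function of $\alpha$ alone. On the same networks, the decay centrality bound equals $(n-1)(1-\alpha)/\alpha$.

## V. CONCLUSIONS AND FUTURE WORKS

Every assertion of the main theorem of [3] follows from one attack and two sums. Distances are needed only for the diameter term. The decay centrality bound follows from the simpler inequality $c\le(1-\alpha)/\alpha$, which is asymptotically attained on complete networks in the asynchronous setting.

We have not addressed the spreading-time or delayed-monitoring results of [3]. Nor have we determined the best privacy that a protocol can achieve on a given network. It would be useful to know which sparse networks admit a protocol with prediction uncertainty close to $(1-\alpha)/\alpha$, and at what cost in spreading time.
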